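# A bound on the max-flow min-cut ratio that is logarithmic in the distance from planarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the min-cut of an undirected multicommodity flow problem can exceed its max-flow. Let $k$ be the number of commodities. Let $\tau\le k$ be the least number of nodes whose deletion leaves each component either planar or without a complete source-sink pair. We replace $k$ by $\tau$ in the best known bound on the ratio.

Plotkin and Tardos bounded the ratio by $O(\log^2k)$ in general networks and by $O(\log k)$ in planar ones. The first bound has since been lowered to $O(\log k)$, and a 2026 preprint of OpenAI lowers the second to a constant.

We prove that putting $a$ nodes back into any network at most doubles its worst-case ratio and adds $2\ln a+O(1)$. Combined with the planar theorem just mentioned, this bounds the ratio of every undirected network by $2\ln(\tau+1)+O(1)$. We also construct, for all large $k$, problems with at most $k$ commodities and ratio at least $0.288\ln k$.

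## 1 Introduction

In a multicommodity flow problem, several source-sink pairs compete for the edge capacities of one undirected network. Their demands can be met only if no cut separates more demand than it has capacity. This condition is sufficient for a single commodity, but not in general. The *min-cut max-flow ratio* measures the factor by which it falls short.

Leighton and Rao [15] proved that the ratio is $O(\log n)$ for uniform demands on $n$ nodes, and that this is tight. The first polylogarithmic bounds for arbitrary demands depended on the magnitude of the demands. Plotkin and Tardos [22] removed this dependence and obtained $O(\log^2k)$ in general and $O(\log k)$ in planar networks.

Both of their bounds have been improved. For general networks, Linial, London and Rabinovich [16] and Aumann and Rabani [4] proved $O(\log k)$. Günlük [11] replaced $k$ by $k^*$, the least number of nodes meeting all source-sink pairs (see also [9]). For planar networks, Rao [23] proved $O(\sqrt{\log n})$, and a recent preprint [20] proves $O(1)$. With a theorem of Sidiropoulos [24], the latter gives $O(\log(g+2))$ for orientable genus $g$.

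The order of these bounds cannot be lowered in terms of their own parameters. However, the parameters can be much too large. Take a grid with a commodity between every two nodes, and add a few hubs adjacent to the whole grid. Then $k$, $k^*$ and the genus all grow with the grid, although only the hubs keep the network from being planar.

We show that the ratio is $O(\log(\tau+2))$, where $\tau$ is the parameter defined in the abstract. It is at most $k^*$, it is zero for planar networks, and in the example it is at most the number of hubs. The bound follows from a general theorem: if deleting $a$ nodes leaves components with worst-case ratio at most $\alpha'$, then the whole network has ratio at most
$$2\left(1+\tfrac12+\dots+\tfrac1a\right)+\left(\sqrt{\alpha'}+2\right)^2 .$$
The proof of this theorem is self-contained, and [20] enters only to bound $\alpha'$ in the corollaries. We also treat deletion in several rounds, and obtain a polynomial time estimate of the min-cut value whose accuracy depends only on $\tau$.

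The closest earlier work is the following. Günlük's theorem is, up to constants, the case in which no commodity survives the deletion. Lee and Sidiropoulos [14] remove a bounded number of nodes from minor-free graphs at a multiplicative cost. Abraham, Filtser, Gupta and Neiman [1] remove one shortest path per component in each round, at a cost equal to the square root of the number of rounds. Krauthgamer, Lee and Rika [13] give a bound logarithmic in the number of faces covering the terminals of a planar graph. Chakarov, Mahabadi, Makarychev and Vakilian [7] give a logarithmic bound for unions of Euclidean spaces.

Our proof combines three known devices. The random ordering of centers is from [6, 10], the truncation of cut metrics is as in [18], and the idea of truncating according to the distance from the deleted set appears in [1]. Our contribution is to make the two costs add, with only a logarithmic charge for the deleted nodes.

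In the last section we show that the coefficient 2 of the logarithm cannot be lowered below $0.288$. We do not determine the best coefficient.

## 2 Definitions and Notation

The network is a connected undirected graph $G=(V,E)$ with $m$ edges and capacities $u(e)>0$. The set $Q$ consists of $k$ pairs $(s_i,t_i)$ of distinct nodes, with demands $d_i\ge0$ that are not all zero. The *max-flow* $z^*$ is the largest $z$ for which the amounts $zd_i$ can be shipped simultaneously. The *congestion* is $\lambda^*=1/z^*$.

For $U\subseteq V$, let $u(U)$ and $d(U)$ be the capacity and the demand that cross the cut. The *min-cut* is
$$S^*=\min_{d(U)>0}\frac{u(U)}{d(U)}.$$
Let $\alpha(G,Q)$ be the supremum of $S^*/z^*$ over all capacities and demands, with $\alpha(G,\emptyset)=0$.

For $A\subseteq V$, consider each component of $G-A$ together with the pairs that have both ends in it. Let $\alpha'(A)$ be the largest value of $\alpha$ among these components, or zero if there are none. Let $\tau$ be the least size of a set $A$ such that every component of $G-A$ containing a pair is planar. Deleting the sources shows that $\tau\le k$. We write $H_a=1+1/2+\dots+1/a$.

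A *cut metric* is a nonnegative combination of the functions that equal 1 on the pairs separated by a cut and 0 on the other pairs. Equivalently, it has the form $\|F(x)-F(y)\|_1$ for some $F:V\to L_1$. Euclidean distances are cut metrics. Given positive edge lengths $\ell$, we write $\mathrm{dist}$ for shortest-path distance. The next lemma is standard [4, 12, 16].

**Lemma 2.1** We have $\alpha(G,Q)\le c$ if and only if, for all positive lengths $\ell$, some cut metric $\rho$ satisfies $\rho(e)\le c\,\ell(e)$ on every edge and $\rho(s,t)\ge\mathrm{dist}(s,t)$ for every pair in $Q$.

*Proof:* By linear programming duality, $z^*$ is the infimum over $\ell$ of $\sum u(e)\ell(e)/\sum d_i\,\mathrm{dist}(s_i,t_i)$. Every cut metric satisfies $\sum u(e)\rho(e)\ge S^*\sum d_i\rho(s_i,t_i)$. So the existence of $\rho$ for all $\ell$ gives $S^*\le cz^*$.

Suppose there is no $\rho$ for some $\ell$. Farkas' lemma gives $u,d\ge0$ with $u(U)\ge d(U)$ for all $U$ and $c\sum u(e)\ell(e)<\sum d_i\,\mathrm{dist}(s_i,t_i)$. Increase $u$ slightly to make it positive. Then $S^*\ge1>cz^*$. ∎

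## 3 Min-Ratio Cuts in Networks with Few Exceptional Nodes

We will construct the cut metric of Lemma 2.1 as a sum of two. Consider a pair at distance $L$, and ask each of its ends to supply $L/2$. Suppose an end lies at distance $\delta$ from the deleted set $A$. Balls around the nodes of $A$ will supply $\max(0,L/2-\delta)$. The cut metrics of the components of $G-A$ will supply the remaining $\min(\delta,L/2)$.

**Theorem 3.1** For every nonempty $A\subseteq V$,
$$\alpha(G,Q)\le 2H_{|A|}+\left(\sqrt{\alpha'(A)}+2\right)^2 .$$

The last term is at most $2\alpha'(A)+8$. We first derive some consequences. The theorem of [20] states that there is a constant $c_0$ such that every finite connected planar graph with positive edge lengths embeds into $L_1$ with distortion at most $c_0$. By Lemma 2.1, planar networks have $\alpha\le c_0$. Applying Theorem 3.1 to a set that attains $\tau$ gives our main bound.

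**Corollary 3.2** Every undirected multicommodity flow problem has $S^*/z^*\le2\ln(\tau+1)+O(1)$.

*Remark:* Other classes can take the place of planar graphs. If $G-A$ is a forest, then $\alpha'(A)\le1$, and the ratio is at most $2H_{|A|}+9$ without any use of [20]. If the components that contain pairs have orientable genus at most $g$, the ratio is $O(\log(|A|+g+2))$.

The grouping theorem of Plotkin and Tardos sharpens the corollary for given capacities and demands. Let group $Q_i$ consist of the commodities with demand in $[(4k)^{i-1}d_{\min},(4k)^id_{\min})$, where $d_{\min}$ is the least positive demand. Theorem 3.5 of [22] states that $\lambda^*$ is at most 4 times the largest congestion of a single group.

Scale the capacities so that $S^*=1$. For a nonempty group with total demand $D_i$ and least demand $b_i$, contract the edges of capacity at least $D_i$ and delete those of capacity at most $b_i/2m$. Discard the pairs whose ends have merged. Let $\tau_i$ be our parameter for the resulting graph $G_i$ and the remaining pairs of $Q_i$. Since minors of planar graphs are planar, $\tau_i\le\tau$.

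**Corollary 3.3** $S^*/z^*=O(\log(2+\max_i\tau_i))$.

*Proof:* The deleted edges have total capacity at most $b_i/2$. Hence each cut of $G_i$ has capacity at least half the demand of $Q_i$ across it. By Corollary 3.2, applied to each component, the group can be routed in $G_i$ with congestion $O(\log(2+\tau_i))$. Extend the flow paths to simple paths of $G$ through the contracted edges, and route the discarded pairs on these edges too. Each contracted edge carries at most $D_i$. Now apply the grouping theorem. ∎

The proof of Theorem 3.1 rests on two lemmas. Fix positive lengths $\ell$ and write $\alpha'=\alpha'(A)$.

**Lemma 3.4** There is a cut metric $\rho_1\le2H_{|A|}\,\mathrm{dist}$ such that any two nodes $s,t$ at distance $L$ satisfy
$$\rho_1(s,t)\ge\sum_{x\in\{s,t\}}\max\bigl(0,\,L/2-\mathrm{dist}(x,A)\bigr).$$

*Proof:* Order $A$ uniformly at random. For a radius $R$, assign to each node $x$ the unit vector in $\mathbb R^A$ of the first node of $A$ within distance $R$ of $x$. Assign the zero vector if there is no such node. Let $\rho_1(x,y)$ be the expected $\ell_1$ distance between the vectors of $x$ and $y$, integrated over $R$ from 0 to the diameter. This is a cut metric.

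Fix $x$ and $y$. Number the nodes $a_1,a_2,\dots$ of $A$ so that $R_j=\min(\mathrm{dist}(a_j,x),\mathrm{dist}(a_j,y))$ is nondecreasing. Suppose that the two vectors differ. Let $a_j$ be the first node in the random order that is within $R$ of $x$ or $y$. It is not within $R$ of both, so $R_j\le R<R_j+\mathrm{dist}(x,y)$. It also precedes $a_1,\dots,a_{j-1}$, an event of probability $1/j$. The vectors are at distance at most 2, so $\rho_1(x,y)\le\sum_j2\,\mathrm{dist}(x,y)/j$.

For $R<L/2$, the vectors of $s$ and $t$ have disjoint supports. The vector of $x$ has norm 1 once $R\ge\mathrm{dist}(x,A)$. Integrating gives the lower bound. ∎

**Lemma 3.5** Let $\delta:V\to[0,\infty)$ vanish on $A$ and satisfy $|\delta(v)-\delta(w)|\le\ell(vw)$ on every edge. For each $K>0$ there is a cut metric $\rho_2$ with $\rho_2(e)\le(\alpha'+2K)\ell(e)$ on every edge, such that for $(s,t)\in Q$ and $0<L\le\mathrm{dist}(s,t)$,
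$$\rho_2(s,t)\ge\sum_{x\in\{s,t\}}\frac L2\cdot\frac{K\delta(x)}{K\delta(x)+L}.$$

*Proof:* Apply Lemma 2.1 with $c=\alpha'$ to each component of $G-A$. Let $\bar\rho$ be the resulting cut metric within each component, and put $\bar\rho(x,y)=\infty$ for all other distinct $x,y$. Distances in a component are at least those in $G$, so $\bar\rho(s,t)\ge\mathrm{dist}(s,t)$ for every pair in $Q$.

For each $\theta>0$ we partition $V$ into random cells. The nodes of $A$ are singleton cells. In each component, select every cut of its cut metric independently, with probability $1-e^{-y/\theta}$ if its coefficient is $y$. Split the component along all selected cuts. Two nodes $x,x'$ then lie in different cells with probability
$$p_\theta(x,x')=1-e^{-\bar\rho(x,x')/\theta}.$$

Let $J_x=[K\delta(x),\,eK\delta(x)]$. Assign to $x$ one half of the unit vector of its cell if $\theta\in J_x$, and the zero vector otherwise. Taking expected $\ell_1$ distances and integrating over $\theta$ gives the cut metric
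$$\rho_2(x,x')=\int_{J_x\cap J_{x'}}p_\theta(x,x')\,d\theta+\tfrac12|J_x\triangle J_{x'}|. \tag{1}$$

Consider an edge $vw$. The second term of (1) is at most $\frac12(1+e)K\ell(vw)\le2K\ell(vw)$. The first term vanishes if $\delta$ is zero at either end. Otherwise both ends lie in one component, and the term is at most
$$\bar\rho(v,w)\int_{J_v}\frac{d\theta}\theta=\bar\rho(v,w)\le\alpha'\ell(vw).$$

For $(s,t)\in Q$ we have $1\ge p_\theta(s,t)\ge1-e^{-L/\theta}\ge L/(L+\theta)$. So (1) gives
$$\rho_2(s,t)\ge\frac12\sum_{x\in\{s,t\}}\int_{J_x}\frac L\theta\cdot\frac\theta{\theta+L}\,d\theta .$$
On $J_x$ the last factor is at least $K\delta(x)/(K\delta(x)+L)$. Also $\int_{J_x}d\theta/\theta=1$ whenever $\delta(x)>0$. The lower bound follows. ∎

*Proof of Theorem 3.1:* Take $\delta(x)=\mathrm{dist}(x,A)$ and $\rho=\rho_1+(1+2/K)\rho_2$. Consider a pair at distance $L$. For an end $x$ with $\delta(x)>0$,
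$$\frac L2\cdot\frac{K\delta(x)}{K\delta(x)+L}=\left(\frac2L+\frac2{K\delta(x)}\right)^{-1}\ge\frac{\min(\delta(x),L/2)}{1+2/K}.$$
By the two lemmas, each end contributes at least $L/2$, so $\rho(s,t)\ge L$. On every edge,
$$\frac{\rho(e)}{\ell(e)}\le2H_{|A|}+\alpha'+2K+\frac{2\alpha'}K+4 .$$
Apply Lemma 2.1 and take $K=\sqrt{\alpha'}$, or let $K\to0$ if $\alpha'=0$. ∎

Lemma 3.5 also applies to the semidefinite relaxation of the min-cut problem. Let $\sigma^*$ be the minimum of $\sum u(e)\mu(e)/\sum d_i\mu(s_i,t_i)$ over squared Euclidean distances $\mu$ that obey the triangle inequality. Then $\sigma^*\le S^*$, and $\sigma^*$ can be approximated in polynomial time. Chang, Naor and Ren [8] proved that $S^*/\sigma^*=O(\sqrt{\log n})$. The following bound is better when $\tau$ is small.

**Corollary 3.6** With $T=\tau+3$, we have $S^*/\sigma^*=O(\sqrt{\log T}\log\log T)$.

*Proof:* Choose a nonempty set $A$ with $|A|\le T$ and $\alpha'\le c_0$. Let $\mu$ be feasible. By adding a small multiple of the discrete metric, we may assume that it is positive on distinct nodes. Arora, Lee and Naor [3] give a Euclidean distance $\rho_1$ on $V$ with $\rho_1\le\beta\mu$ everywhere and $\rho_1\ge\mu$ on $A$, where $\beta=O(\sqrt{\log T}\log\log T)$.

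Apply Lemma 3.5 with $\ell=\mu$, $\delta(x)=\mu(x,A)$ and $K=\beta+1$. For a pair with $L=\mu(s,t)$, the triangle inequality and the lemma give
$$\rho_1(s,t)\ge L-K\delta(s)-K\delta(t),\qquad 4\rho_2(s,t)\ge\sum_{x\in\{s,t\}}\min(L,K\delta(x)).$$
So the cut metric $\rho_1+4\rho_2$ is at least $\mu$ on $Q$, and it is $O(\beta+c_0)\mu$ on the edges. The claim follows as in Lemma 2.1. ∎

*Remark:* Computing this estimate does not require knowing $A$. It estimates the value $S^*$. We do not claim an algorithm that finds a cut of the same quality.

The deleted set may be arbitrarily large if it is organized in few levels.

**Theorem 3.7** Suppose that nodes are deleted in $r\ge1$ rounds, with at most $a\ge1$ nodes deleted from each current component in each round. If $A$ is the set of all deleted nodes, then
$$\alpha(G,Q)=O\bigl(\alpha'(A)+\sqrt r\,\log(a+1)\bigr).$$

*Proof:* We may assume that the first round deletes a node. Let $Z$ be a nonempty set of at most $a$ nodes. Bourgain's embedding by distances to subsets of $Z$ [16] gives a map from $V$ to Euclidean space that does not contract $Z$ and has Lipschitz constant $\Lambda_0=O(\log(a+1))$. Append the coordinate $(\Lambda_0+1)\,\mathrm{dist}(x,Z)$ and multiply by $\sqrt2$. The resulting map $f_Z$ is $\Lambda$-Lipschitz for some $1\le\Lambda=O(\log(a+1))$. By the triangle inequality,
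$$\|f_Z(z)-f_Z(x)\|\ge\mathrm{dist}(z,x)\qquad(z\in Z,\ x\in V).$$

Put $K=4\Lambda$. Let $A_j$ be the set deleted in the first $j$ rounds, and let $\delta_j(x)=\mathrm{dist}(x,A_j)$. We define a Euclidean map $F_j$ for each round, starting with $F_1=f_{A_1}$.

Let $j>1$. On each component $C$ of $G-A_{j-1}$ use $f=f_{C\cap A_j}$, or $f=0$ if $C\cap A_j$ is empty. For $\theta\in2^{\mathbb Z}$, choose unit vectors $\xi_\theta(x)$ with inner products $\exp(-\|f(x)-f(y)\|^2/\theta^2)$ within a component and 0 between components. They exist because the Gaussian kernel is positive semidefinite. Let $\psi$ be 1 on $[1,2]$, zero outside $(1/2,4)$, and linear in between. Set
$$F_j(x)=\Bigl(\theta\,\psi\bigl(K\delta_{j-1}(x)/\theta\bigr)\,\xi_\theta(x)\Bigr)_{\theta\in2^{\mathbb Z}},$$
with $F_j=0$ on $A_{j-1}$.

Across an edge $e$, at most six blocks of $F_j$ change, each by at most $(2K+\sqrt2\Lambda)\ell(e)$. Hence $F=(F_1,\dots,F_r)$ is $O(\sqrt r\Lambda)$-Lipschitz. Add to its distances the metric $\rho_2$ of Lemma 3.5, with $\delta=\delta_r$. By Lemma 2.1, it remains to show that a pair $(s,t)$ at distance $L$ receives at least $L/4$.

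If $\delta_r(s)>L/K$, then $\rho_2(s,t)\ge L/4$. Otherwise take the first $j$ with $\delta_j(s)\le L/K$. The node of $A_j$ nearest to $s$ lies in the component $C$ that contains $s$ before round $j$. If $t\in C$, the map $f$ of that component satisfies
$$\|f(s)-f(t)\|\ge L-(1+\Lambda)L/K\ge L/2 .$$
This settles $j=1$. For $j>1$, choose $\theta$ with $1\le K\delta_{j-1}(s)/\theta\le2$, so that $\theta\ge L/2$. Whether or not $t\in C$, the squared distance in this block is at least
$$\theta^2\left(1-e^{-L^2/2\theta^2}\right)\ge\left(\frac2{L^2}+\frac1{\theta^2}\right)^{-1}\ge\frac{L^2}6 .\qquad∎$$

## 4 Networks with a Large Ratio

An *$M$-lift* of a graph $B$ replaces each node by a *fiber* of $M$ nodes, and each edge by a perfect matching between two fibers. We give the lift unit capacities and put a unit demand between every two nodes of the same fiber.

The girth of $B$ forces long flow paths, while random matchings rule out sparse cuts. The counting follows Bollobás [5], and the constant $1-2\sqrt{\ln2/\Delta}$ is his. Expansion of random lifts was studied in [2, 19].

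**Theorem 4.1** Fix $\Delta\ge6$, $0<\varepsilon\le1$ and $c>0$. For all sufficiently large $M$, every connected simple $\Delta$-regular graph $B$ with $N$ nodes and girth $g\ge c\ln N$ has an $M$-lift with
$$S^*/z^*\ge\left(1-2\sqrt{(1+\varepsilon)\ln2/\Delta}\right)(1-1/M)\,g .$$

**Corollary 4.2** For all large $k$, some problem with at most $k$ commodities has $S^*/z^*\ge0.288\ln k$.

*Proof:* For large primes $q\equiv5\pmod{52}$, Lubotzky, Phillips and Sarnak [17] construct connected 14-regular graphs with $N=q(q^2-1)$ nodes and girth at least $\frac43\log_{13}N-O(1)$. The lift has $N\binom M2$ commodities. For fixed $M$, the prime number theorem for progressions lets us choose $q$ so that this number is at most $k$ and $\ln N=(1-o(1))\ln k$. Finally,
$$\tfrac43\left(1-2\sqrt{\ln2/14}\right)\big/\ln13>0.2884,$$
so it suffices to take $\varepsilon$ small and $M$ large. ∎

Since $\tau\le k$, the coefficient 2 in Corollary 3.2 cannot be lowered below $0.288$. The preprint [25] gives an infinite sequence of 14-regular graphs of girth at least $\frac32\log_{13}N-O(1)$. With those graphs the constant becomes $0.324$ for infinitely many $k$.

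To prove the theorem, consider a set $U$ of nodes of the lift. Let $a_v$ be the fraction of the fiber of $v$ that lies in $U$, and call $v$ *split* if $0<a_v<1$. Let $h_v$ be the binary entropy of $a_v$, with natural logarithms, and put $\sigma_v=\sqrt{a_v(1-a_v)}$.

For an edge $vw$ of $B$, choose a random edge of its matching, and let $X_v,X_w$ indicate whether its ends lie in $U$. Let $I_{vw}$ be their mutual information and $c_{vw}$ their covariance.

**Lemma 4.3** For large $M$ there is a lift in which every $U$ and every set $W$ of split nodes satisfy
$$\sum_{vw\in E(B[W])}I_{vw}\le(1+\varepsilon)\sum_{v\in W}h_v .$$

*Proof:* It suffices to treat connected $B[W]$. If $|W|<g$, this graph is a tree. Root it, and bound the information on each edge by the entropy of the child.

For $|W|\ge g$, choose the matchings independently and uniformly. Fix the part of $U$ above $W$, and let $m_v=M\min(a_v,1-a_v)$. A given $2\times2$ table of counts $(n_{xy})$ on the edge $vw$ has probability
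$$\frac{M!/\prod n_{xy}!}{\binom M{m_v}\binom M{m_w}}\le8\sqrt{m_vm_w}\,e^{-MI_{vw}} .$$
Here we used the entropy upper bound on the numerator and the estimate $\binom M{m_v}\ge e^{Mh_v}/\sqrt{8m_v}$. There are at most $2\sqrt{m_vm_w}$ tables, so $\mathbb E\,e^{MI_{vw}}\le16m_vm_w$. By Markov's inequality, the claim fails with probability at most
$$\prod_{v\in W}(4m_v)^\Delta e^{-(1+\varepsilon)Mh_v}.$$

A fiber has at most $2e^{Mh_v}$ subsets with a given $m_v$, and $Mh_v\ge m_v\ln(M/m_v)$. Summing over the choices of $U$ above $W$ therefore gives at most $\eta^{|W|}$, where
$$\eta=\sum_{1\le j\le M/2}2(4j)^\Delta(j/M)^{\varepsilon j}.$$
By dominated convergence, $\eta\to0$ as $M\to\infty$. For $p\ge g$, the number of connected sets of size $p$ is at most $N(e\Delta)^p\le(e^{1+1/c}\Delta)^p$. So the total probability of failure is below 1 once $M$ is large in terms of $\Delta$, $\varepsilon$ and $c$. ∎

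**Lemma 4.4** For split $v$, put $\varphi_v=\ln\bigl((1-a_v)/a_v\bigr)/(1-2a_v)$, with $\varphi_v=2$ when $a_v=1/2$. For every split node $v$ and every edge $vw$ with both ends split,
$$\frac{h_v}{\varphi_v}\le2\ln2\cdot\sigma_v^2,\qquad\frac{c_{vw}^2}{\sigma_v\sigma_w}\le\frac{I_{vw}}{\max(\varphi_v,\varphi_w)} .$$

*Proof:* Expanding in $x=1-2a_v$ gives
$$2\ln2\cdot\sigma_v^2\varphi_v-h_v=\sum_{j\ge1}\frac{x^{2j}}{2j-1}\left(\frac1{2j}-\frac{2\ln2}{2j+1}\right).$$
The coefficients sum to zero, and only the first is positive. Since $x^{2j}\le x^2$, the series is nonnegative. This is the first inequality.

The refined Pinsker inequality of [21] states that the relative entropy of a bit of mean $b$ with respect to a bit of mean $a_v$ is at least $\varphi_v(b-a_v)^2$. Conditioning on $X_w$ gives $I_{vw}\ge\varphi_vc_{vw}^2/\sigma_w^2$.

Assume that $\sigma_w\le\sigma_v$. If $\sigma=1/(2\cosh y)$ with $y\ge0$, then $\varphi=2y\coth y$ increases with $y$, while $\sigma\varphi=y/\sinh y$ decreases. Hence $\varphi_w\ge\varphi_v$ and $\varphi_v/\varphi_w\ge\sigma_w/\sigma_v$. The second inequality follows. ∎

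*Proof of Theorem 4.1:* Take the lift of Lemma 4.3, fix $U$, and put $\Sigma=\sum_v\sigma_v^2$. Apply that lemma to the set of split nodes with $1/\varphi_v>y$, and integrate over $y>0$. With Lemma 4.4 this yields
$$\sum\frac{c_{vw}^2}{\sigma_v\sigma_w}\le2(1+\varepsilon)\ln2\cdot\Sigma,$$
where the sum is over edges with both ends split. The other edges have covariance zero. Since $\sum_{vw}\sigma_v\sigma_w\le\Delta\Sigma/2$, the Cauchy-Schwarz inequality gives
$$\sum_{vw}c_{vw}\le\sqrt{(1+\varepsilon)\Delta\ln2}\;\Sigma .$$

On each edge of $B$,
$$\Pr[X_v\ne X_w]=\sigma_v^2+\sigma_w^2+(a_v-a_w)^2-2c_{vw}.$$
Summing gives $u(U)\ge M\Delta\kappa\Sigma$, where $\kappa=1-2\sqrt{(1+\varepsilon)\ln2/\Delta}>0$. As $d(U)=M^2\Sigma$, we obtain $S^*\ge\Delta\kappa/M$. In particular, the lift is connected.

A simple path between two nodes of one fiber projects to a closed walk in $B$ with no immediate reversal. It therefore has at least $g$ edges. Comparing the capacity used with the capacity available gives
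$$z^*\,g\,N\binom M2\le\frac{NM\Delta}2 .$$
Thus $z^*\le\Delta/(g(M-1))$, and the theorem follows. ∎
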